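# Minimax Transfer Learning in Functional Linear Regression from Discrete and Noisy Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excess risk bound of Lin and Reimherr for transfer learning in functional linear regression requires every predictor curve to be known exactly. We remove this requirement and determine the resulting minimax rate. Each dataset may be observed completely, at random times, or on a grid, with as few as two noisy measurements per curve. The upper bound holds in expectation for all sample sizes and recovers the earlier rate for complete curves. The lower bounds match it without logarithmic factors. As the sources approach the target, a randomly sampled target needs fewer measurements per curve, whereas a target on a grid suffers an error that does not shrink with the contrast. This error drops polynomially when completely observed sources share the target's unknown covariance. We also give a procedure that adapts to the size of the contrast.

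## 1 Introduction

Regression on curves is often limited by a small sample, and data from related populations are a natural remedy. Lin and Reimherr [2022, 2024] developed this idea for *functional linear regression* (FLR), measuring the relatedness of two tasks by the distance between their slopes in a *reproducing kernel Hilbert space* (RKHS). For $n_0$ target curves, $n_{\mathcal S}$ source curves, slopes with norm of order one and contrasts of norm at most $h$, the main theorem of their 2022 paper states an excess risk of order

$$(n_{\mathcal S}+n_0)^{-\frac{2r}{2r+1}}+h^{\frac{2}{2r+1}}n_0^{-\frac{2r}{2r+1}},\tag{1}$$

where $2r$ is an eigenvalue decay exponent.

That theorem treats each curve as known at every time point. Actual curves are measured finitely often and with error, and different studies use different schedules. Two questions follow. The first is how much a source contributes, given how it was measured. The second is how finely the target must be measured to correct the bias inherited from the sources.

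### 1.1 Contributions

1. We extend (1) to any mixture of complete, randomly sampled and gridded datasets, each with its own sample size and sampling frequency (Theorem 1). We prove matching lower bounds (Theorem 2), which give sharp sampling thresholds that depend on $h$.

2. We show that sources can transfer information about the covariance. For a target on a grid of $m_0$ points, the discretization term is $m_0^{-2\alpha}$ if the covariances may differ, where $\alpha<r$ measures the regularity of the curves. It becomes $h^2m_0^{-2r}$ if complete sources share the target's unknown covariance (Theorem 3). Both terms are sharp.

3. We adapt to unknown $h$, with no logarithmic loss in the Gaussian settings of Theorem 4.

Section 2 sets up the problem, Section 3 describes the estimators and Section 4 states the results. All proofs are in the Appendix.

### 1.2 Related Literature

Fitting on related data and then correcting on the target goes back to Bastani [2021] and Li et al. [2022] in high-dimensional regression. Wang et al. [2023] study it for kernel regression. In FLR, Lin and Reimherr build on the single-task theory of Cai and Yuan [2012]. Later work treats slope estimation [Hu and Lin, 2025], similarity of shape [Jiao and McKeague, 2025] and heavy-tailed errors with complete curves [Wu et al., 2026].

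Three papers on discrete data are closest to ours. Yang and Zhou [2026] obtain transfer rates for FLR that include a pre-smoothing error. Their theory gives all datasets the same sample size and grid, and we know of no matching lower bound. Yan and Yao [2026] find the minimax prediction rate for a single task under random sampling. The single-task, randomly sampled Sobolev case of our rate is their result. Cai et al. [2024] determine minimax transfer rates under both sampling schemes for the mean function, where no unknown covariance has to be inverted. For a single FLR task on a grid, see Sphabmixay [2026].

We borrow several devices. Multiplying distinct measurements to remove the bias of measurement error follows Yao et al. [2005] and Yan and Yao [2026]. Fitting a shared parameter with task-specific offsets follows Evgeniou and Pontil [2004], and He et al. [2024] use it against covariate shift. Analyzing stationary points of a nonconvex corrected loss follows Loh and Wainwright [2015]. The selection of $h$ uses the method of Lepski [1991].

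## 2 Preliminaries and Notation

### 2.1 Functional Linear Regression with Discrete Observations

Let $0$ index the target, let $\mathcal S$ be a finite set of sources, and put $\mathcal S^*=\{0\}\cup\mathcal S$. Task $l\in\mathcal S^*$ has $n_l\ge1$ i.i.d. observations from

$$Y_i^{(l)}=\int_0^1X_i^{(l)}(t)\beta^{(l)}(t)\,dt+\epsilon_i^{(l)}.$$

Its curves are centered, have covariance $C_l$, and are recorded in one of three ways.

- **Complete.** The whole curve is recorded, and we set $m_l=\infty$.
- **Random.** We record $t_{ij}$ and $W_{ij}=X_i(t_{ij})+\zeta_{ij}$ for $1\le j\le m_l$, where $m_l\ge2$ and the $t_{ij}$ are uniform on $[0,1]$.
- **Grid.** We record $W_{ij}$ as above at $t_{ij}=j/m_l$, where $m_l$ is even.

All curves, times and errors are mutually independent.

### 2.2 Problem Setup and Transferability

Let $\mathcal H$ be the RKHS of a continuous kernel $K$ on $[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $0<h\le1$, define

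$$\Theta(h)=\big\{(\beta^{(l)})_{l\in\mathcal S^*}:\ \|\beta^{(0)}\|\le1,\ \|\beta^{(l)}-\beta^{(0)}\|\le h\text{ for all }l\big\}.$$

Any other fixed radius reduces to $1$ by rescaling $K$. The excess risk $\mathcal E(\hat\beta)$ is the mean of $\{\int X(\hat\beta-\beta^{(0)})\}^2$ over a new target curve $X$.

### 2.3 Notation

Write $x(f)=\int Xf$, and write $\|\cdot\|_2$ for the $L^2$ norm. We identify bounded linear functionals on $\mathcal H$ with their representers. Define operators on $\mathcal H$ by $\langle T_lf,f\rangle=\mathrm E\,x(f)^2$ under task $l$ and $\langle Gf,f\rangle=\|f\|_2^2$. The nonzero eigenvalues $s_1\ge s_2\ge\cdots$ of $T=T_0$ are those of $K^{1/2}C_0K^{1/2}$. Put

$$\|f\|_T^2=\langle Tf,f\rangle,\qquad\|f\|_{T,\nu}^2=\|f\|_T^2+\nu\|f\|^2,\qquad R_\nu=(T+\nu I)^{-1/2}.$$

Thus $\mathcal E(\hat\beta)=\|\hat\beta-\beta^{(0)}\|_T^2$.

The assumptions in Section 4 involve a constant $A\ge1$ and exponents $r,\gamma,\alpha$, which we treat as known. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on these. Let $p=1/(2r)$. Let $q_l=m_l^{-2\alpha}$ for a gridded task and $q_l=0$ otherwise. Define

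$$V_l(\nu)=\frac{\nu^{-p}+\nu^{-\gamma}/m_l}{n_l},\qquad F(\nu)=\sum_{l\in\mathcal S^*:\,q_l\le\nu}\frac{\nu}{V_l(\nu)},\qquad\lambda=\min\{\nu>0:F(\nu)\ge1\}.$$

The function $F$ is nondecreasing and right-continuous, with $F(0+)=0$ and $F(2)\ge1$. Hence $0<\lambda\le2$. Finally, set

$$\mu=\mu(h)=(n_0h^2)^{-\frac1{1+p}}+(n_0m_0h^2)^{-\frac1{1+\gamma}},$$

$$\rho_0(h)=\min\{h^2,\ \mu h^2+q_0\},\qquad\rho(h)=\lambda+\rho_0(h).$$

## 3 Transfer Methodology

### 3.1 Transfer with a Known Radius

Each curve yields two surrogates $u(f)$ and $v(f)$ for $x(f)$. For a complete curve, take $u=v=x$. Under random sampling, $u(f)$ and $v(f)$ are the averages of $W_jf(t_j)$ over even and odd $j$, respectively. On a grid, use the same averages with $f$ replaced by $\Pi f$, its projection onto the Fourier frequencies $|k|<m_l/4$.

The two surrogates are independent given the curve, which suggests the loss

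$$L_l(f)=\frac1{2n_l}\sum_{i=1}^{n_l}\{Y_i-u_i(f)\}\{Y_i-v_i(f)\}.$$

This quadratic need not be convex, but we do not need to minimize it. Call a feasible point $z$ *$\lambda$-stationary* for an objective $\Phi$ if $\langle\nabla\Phi(z),z-z'\rangle\le\lambda$ for every feasible $z'$. The Frank–Wolfe method finds such a point in $O(\lambda^{-2})$ iterations, with a data-dependent constant [Lacoste-Julien, 2016]. All computations take place in the finite-dimensional span of the $u_i$ and $v_i$.

**Algorithm 1** (Transfer from sampled curves)

*Input:* the datasets, the radius $h$, and a slack $\eta\in\{0,h\}$. Set $B=2A^2$. Take weights $w_l\propto\mathbf 1\{q_l\le\lambda\}/V_l(\lambda)$ that sum to one over $\mathcal S^*$.

*Transfer step:* find a $\lambda$-stationary point $(\hat f,(\hat d_l))$ of

$$\sum_{l\in\mathcal S^*}w_lL_l(f+d_l)\quad\text{over}\quad\|f\|\le B,\ \ \max_l\|d_l\|\le\eta.$$

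*Debias step:* return a $\lambda$-stationary point $\hat\beta_h$ of $L_0$ over $\{f:\|f-\hat f\|\le Bh\}$.

The offsets $d_l$ handle covariances that do not commute. For such covariances, the limit of a plain pooled fit need not be within $O(h)$ of the target slope in $\mathcal H$.

### 3.2 Transfer with a Shared Covariance

Suppose the target is gridded, the sources are complete, and all tasks have the same covariance. We can then learn the effect of the grid by applying it to the source curves. For a source curve, let $\bar u_i$ be the surrogate $u$ computed from its exact values on the target's grid. Put $n_{\mathcal S}=\sum_{l\in\mathcal S}n_l$.

**Algorithm 2** (Shared covariance)

*Transfer step:* run the transfer step of Algorithm 1 on the sources alone, with $w_l=n_l/n_{\mathcal S}$, $\eta=0$ and $\lambda=n_{\mathcal S}^{-1/(1+p)}$.

*Debias step:* put

$$\Psi(f)=\frac1{n_{\mathcal S}}\sum_{\text{sources}}x_i(f)\,\bar u_i-\frac1{n_0}\sum_{\text{target}}Y_iu_i.$$

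Return $\hat\beta$ in the ball $\{f:\|f-\hat f\|\le Bh\}$ such that $\langle\Psi(\hat\beta),\hat\beta-f\rangle\le0$ for all $f$ in that ball.

Such a point exists. Apply Brouwer's theorem, within $\hat f+\operatorname{span}\{u_i,\bar u_i\}$, to the projection of $f-\Psi(f)$ onto the ball. All selections are taken to be measurable.

### 3.3 Transfer with an Unknown Radius

Let $\mathcal G=\{1,2^{-1},\dots,2^{-k_*}\}$, where $k_*$ is the least nonnegative integer with $4^{-k_*}\le\lambda$. Let

$$Q(f)=\sum_{l\in\mathcal S^*}\frac{w_l}{n_l}\sum_{i=1}^{n_l}u_i^{(l)}(f)\,v_i^{(l)}(f).$$

**Algorithm 3** (Unknown radius)

Given a threshold $\vartheta\ge1$, compute $\hat\beta_{h'}$ for all $h'\in\mathcal G$, with the slack chosen as in Theorem 1. Return $\hat\beta_{\hat h}$, where $\hat h$ is the smallest element of $\mathcal G$ such that

$$Q(\hat\beta_{\hat h}-\hat\beta_{h'})\le\vartheta\rho(h')\quad\text{for all }h'\in\mathcal G\text{ with }h'\ge\hat h.$$

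## 4 Theoretical Results

### 4.1 Minimax Excess Risk

**Assumption 1.** The errors $\epsilon$ and $\zeta$ are centered, with variances at most $A$. Each $C_l$ is continuous, and $C_l(t,t)\le A$ and $K(t,t)\le A$. In every task, $\mathrm E\,x(f)^4\le A\{\mathrm E\,x(f)^2\}^2$ for all $f\in L^2$.

**Assumption 2.** For all $l$, $A^{-1}T\preceq T_l\preceq AT$. For some $r>1/2$ and $\gamma\in[p,1]$,

$$s_j\le Aj^{-2r}\ \ (j\ge1),\qquad\operatorname{tr}\{G(T+\nu I)^{-1}\}\le A\nu^{-\gamma}\ \ (\nu>0).$$

The trace condition always holds with $\gamma=1$, since $\operatorname{tr}G\le A$. So complete and random sampling require no alignment between the kernel and the covariance. Grids require more structure. Let $e_1=1$, $e_{2k}=\sqrt2\cos2\pi kt$ and $e_{2k+1}=\sqrt2\sin2\pi kt$, and write $f_j=\int fe_j$.

**Assumption 3** (Sobolev model). There are $\alpha,\tau>1/2$ such that $\mathcal H$ is the periodic Sobolev space of order $\tau$, with $\|f\|^2$ within a factor $A$ of $\sum_jj^{2\tau}f_j^2$. In every task and for all $f\in L^2$, $\mathrm E\,x(f)^2$ is within a factor $A$ of $\sum_jj^{-2\alpha}f_j^2$.

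The $e_j$ need not be eigenfunctions of any $C_l$. By Lemma 3, Assumption 3 implies Assumption 2, after enlarging $A$, with

$$r=\alpha+\tau,\qquad\gamma=\frac{2\alpha+1}{2r}.$$

We use these values whenever Assumption 3 is in force.

**Theorem 1** (Upper Bound). *Suppose Assumptions 1 and 2 hold, and also Assumption 3 if some task is gridded. Work under any one of the following conditions:*

*(a) every $T_l$ commutes with $T$, and no task is gridded;*

*(b) $n_l\ge n_0/A$ and $n_lm_l\ge n_0m_0/A$ for every $l\in\mathcal S$;*

*(c) $|\mathcal S|\le A$.*

*Take $\eta=0$ under (a) or when $n_0h^2\le1$, and $\eta=h$ otherwise. Then $\sup_{\Theta(h)}\mathrm E\,\mathcal E(\hat\beta_h)\lesssim\rho(h)$, where*

$$\rho(h)=\lambda+\min\Big\{h^2,\ \ h^{\frac2{2r+1}}n_0^{-\frac{2r}{2r+1}}+h^{\frac{2\gamma}{1+\gamma}}(n_0m_0)^{-\frac1{1+\gamma}}+q_0\Big\}.\tag{2}$$

Under (a) or (b), the constant does not depend on the number of sources. If all tasks use the same scheme and the same $m$, then with $N=n_{\mathcal S}+n_0$,

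$$\lambda\asymp N^{-\frac{2r}{2r+1}}+(Nm)^{-\frac1{1+\gamma}}+q_0.$$

In general, $F$ answers the first question of the Introduction. At accuracy $\nu$, task $l$ contributes $\nu/V_l(\nu)$, unless its grid is so coarse that $q_l>\nu$, in which case it contributes nothing.

**Remark 1.** For complete curves, (2) is (1) with the second term capped at $h^2$. The cap, familiar from Li et al. [2022], is active when $h<n_0^{-1/2}$.

Lin and Reimherr assume either commuting operators or a Hilbert–Schmidt perturbation. A common eigenbasis with comparable eigenvalues gives the comparability in Assumption 2, together with (a). The Hilbert–Schmidt condition gives comparability whenever $T^{-1/2}T_lT^{-1/2}$ is injective, by the Fredholm alternative, and a fixed set of sources satisfies (c). We do not impose their printed condition $n_0/n_{\mathcal S}\nrightarrow0$. When $n_{\mathcal S}\lesssim n_0$, (1) already follows by taking $\mathcal S=\emptyset$.

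**Theorem 2** (Lower Bound). *Let all errors be standard normal. The infima below are over all estimators.*

*(i) Suppose no task is gridded and all curves are Gaussian with one known continuous covariance $C$, for which $A^{-1}j^{-2r}\le s_j\le Aj^{-2r}$. Unless all tasks are complete, suppose also that the $L^2$ eigenvalues of $C$ satisfy $\kappa_j\le Aj^{1-2r\gamma}$. Then*

$$\inf_{\tilde\beta}\sup_{\Theta(h)}\mathrm E\,\mathcal E(\tilde\beta)\gtrsim\rho(h).$$

*(ii) Let $\mathcal H$ be as in Assumption 3, let $C=\sum_jj^{-2\alpha}e_j\otimes e_j$, and allow any mixture of schemes. The same bound holds when the supremum also runs over Gaussian curves with $\frac14C\preceq C_l\preceq\frac94C$ and $\operatorname{rank}(C_l-C)\le2$.*

*(iii) Suppose no task is gridded. Fix $K$ and a continuous $C$ with $s_j\asymp j^{-2r}$. Let the supremum also run over Gaussian curves whose common covariance differs from $C$ by a uniformly bounded kernel of rank at most two. Then, with $\gamma=1$ and a constant depending on $K$ and $C$, the minimax risk is at least of order*

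$$N^{-\frac{2r}{2r+1}}+\Big(\sum_{l\in\mathcal S^*}n_lm_l\Big)^{-1/2}+\rho_0(h).$$

Part (i) applies to every covariance of the Sobolev model. Together with (ii), it shows that (2) is the minimax rate in that model in all cases of Theorem 1. Part (iii) shows that, for equal $m_l$, the choice $\gamma=1$ cannot be improved from eigenvalue decay alone. Part (i) also shows that the factor $h^{2/(2r+1)}$ in (1) cannot be replaced, uniformly in $h$ and $n_{\mathcal S}$, by the factor $h^2$ printed in Lin and Reimherr [2024].

**Remark 2** (Sampling thresholds). Consider the Sobolev model with $n_0h^2\to\infty$. For a randomly sampled target, $\rho_0(h)$ has its complete-data order exactly when

$$m_0\gtrsim(n_0h^2)^{\frac{2\alpha}{2r+1}}.$$

For a gridded target, it has this order exactly when, in addition,

$$m_0\gtrsim(n_0^r/h)^{\frac1{\alpha(2r+1)}}.$$

As $h$ decreases, the first threshold falls and the second rises. The reason is that the grid error acts on the whole slope, however small the contrast is.

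### 4.2 Excess Risk with a Shared Covariance

**Theorem 3.** *Suppose Assumptions 1 and 3 hold, the target is gridded, the sources are complete with $n_{\mathcal S}\ge n_0$, and all tasks have the same unknown covariance. Then Algorithm 2 satisfies*

$$\sup_{\Theta(h)}\mathrm E\,\mathcal E(\hat\beta)\lesssim n_{\mathcal S}^{-\frac{2r}{2r+1}}+\min\{h^2,\ \mu h^2+h^2m_0^{-2r}\}.$$

*No estimator has a smaller order of risk, even for standard normal errors and Gaussian curves with the known covariance $C$ of Theorem 2(ii).*

For example, take $h=1$, so that the source slopes are essentially unrelated to the target slope, and take $n_0\ge m_0^{2r+2\alpha}$. Without sources, the minimax rate is $m_0^{-2\alpha}$. With sources that share the covariance, it is $m_0^{-2r}$. No such gain is possible for a complete target, since (1) at $h=1$ is the target-only rate.

### 4.3 Excess Risk with an Unknown Radius

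**Theorem 4.** *Under the conditions of Theorem 1, there is a constant $A'$ such that, for every $h\in(0,1]$ and $\vartheta\ge1$, Algorithm 3 satisfies*

$$\sup_{\Theta(h)}P\{\mathcal E(\hat\beta_{\hat h})>A'\vartheta\rho(h)\}\le A'\ell/\vartheta,\qquad\ell=\log(2n_0).$$

*One may take $\ell=1$ if the curves and errors are Gaussian and either all tasks are complete or Assumption 3 holds.*

In the Gaussian cases, the rate (2) is therefore attained at any prescribed confidence level without knowing $h$.

## 5 Conclusion and Future Work

We have determined the minimax excess risk of transfer learning in FLR from discrete and noisy curves, and shown that it depends on whether the tasks share a covariance. Three cases remain outside our results. The first is an unbounded number of sources smaller than the target when (a) fails. The second is a shared covariance that must be learned from sparsely sampled sources to correct a gridded target. The third is an unknown set $\mathcal S$.

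## References

H. Bastani. Predicting with proxies: Transfer learning in high dimension. *Management Science*, 67, 2021.

T. T. Cai, D. Kim, and H. Pu. Transfer learning for functional mean estimation: Phase transition and adaptive algorithms. *Annals of Statistics*, 52:654–678, 2024.

T. T. Cai and M. Yuan. Minimax and adaptive prediction for functional linear regression. *JASA*, 107:1201–1216, 2012.

T. Evgeniou and M. Pontil. Regularized multi-task learning. *KDD*, 2004.

Z. He et al. TransFusion: Covariate-shift robust transfer learning for high-dimensional regression. *AISTATS*, 2024.

X. Hu and Z. Lin. Transfer learning meets functional linear regression: No negative transfer under posterior drift. *AAAI*, 2025.

S. Jiao and I. W. McKeague. Coefficient shape transfer learning for functional linear regression. arXiv:2506.11367, 2025.

S. Lacoste-Julien. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

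O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1991.

S. Li, T. T. Cai, and H. Li. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *JRSS B*, 84, 2022.

H. Lin and M. Reimherr. On transfer learning in functional linear regression. arXiv:2206.04277, 2022.

H. Lin and M. Reimherr. On hypothesis transfer learning of functional linear models. *ICML*, PMLR 235:30252–30285, 2024.

P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *JMLR*, 16, 2015.

S. Sphabmixay. Optimal estimation for functional linear regression with noisy discretized data. arXiv:2609.08671, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

C. Wang, C. Wang, X. He, and X. Feng. Transfer learning for kernel-based regression. arXiv:2310.13966, 2023.

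J. Wu, S. Luo, and J.-T. Zhang. Transfer learning for robust functional linear regression. arXiv:2612.09977, 2026.

S. Yan and F. Yao. Functional linear regression from sparse to dense designs: A pooling-ridge method and minimax optimality. arXiv:2608.25468, 2026.

Y. Yang and Z. Zhou. Transfer learning for functional linear regression via control variates. arXiv:2601.17217, 2026.

F. Yao, H.-G. Müller, and J.-L. Wang. Functional linear regression analysis for longitudinal data. *Annals of Statistics*, 33:2873–2903, 2005.

## A Appendix: Proofs of the Theorems

Write $\nabla L_l(f)=H_lf-g_l$, where

$$H_l=\frac1{2n_l}\sum_i(u_i\otimes v_i+v_i\otimes u_i),\qquad g_l=\frac1{2n_l}\sum_iY_i(u_i+v_i).$$

Put $H_l^\circ=H_l-\mathrm EH_l$, $g_l^\circ=g_l-\mathrm Eg_l$ and $M_l(f)=(\mathrm EH_l)f-\mathrm Eg_l$. Define

$$Z_l(\nu)=\|R_\nu H_l^\circ\|_{HS}^2+\|R_\nu g_l^\circ\|^2,\qquad N_l(\nu)=Z_l(\nu)/V_l(\nu).$$

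We repeatedly use $|\langle y,f\rangle|\le\|R_\nu y\|\,\|f\|_{T,\nu}$. The definitions of $w_l$ and $\mu$ give

$$\sum_lw_l^2V_l(\lambda)\le\lambda,\qquad\sum_lw_lV_l(\lambda)\le|\mathcal S^*|\lambda,\qquad\tfrac14\mu h^2\le V_0(\mu)\le2\mu h^2.\tag{3}$$

If $n_0h^2\le1$, then $\mu\ge1$ and $\rho_0(h)=h^2$. If $n_0h^2>1$, then $1/n_0\le\mu\le2$ and $\mu h^2\le2\rho_0(h)$.

### A.1 Proof of Theorem 1

**Reference point.** We choose a deterministic feasible point $(f^*,(d_l^*))$ according to three cases.

*Case I: we work under (a).* Let $\bar T=\sum_lw_lT_l$. Each $T_l$ preserves the eigenspace of $T$ for an eigenvalue $s>0$, and lies between $s/A$ and $As$ there. Hence $\bar T^{-1}T_l$, defined as zero on $\ker T$, has norm at most $A^2$. Take $d_l^*=0$ and

$$f^*=\beta^{(0)}+\sum_lw_l\bar T^{-1}T_l(\beta^{(l)}-\beta^{(0)}).$$

Then $\|f^*-\beta^{(0)}\|\le A^2h$ and $\sum_lw_lT_l(f^*-\beta^{(l)})=0$.

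*Case II: we work under (b) or (c), and $n_0h^2\le1$.* Take $f^*=\beta^{(0)}$ and $d_l^*=0$.

*Case III: $\eta=h$.* Take $f^*=\beta^{(0)}$ and $d_l^*=\beta^{(l)}-\beta^{(0)}$.

In every case, put

$$f_l^*=f^*+d_l^*,\qquad a_l=\hat f+\hat d_l-f_l^*,\qquad\bar a=\sum_lw_la_l,\qquad\Delta=\sum_lw_l\|a_l\|_T^2.$$

These elements of $\mathcal H$ have norm $O(1)$, and $\|\bar a\|_T^2\le\Delta$. Let $\xi_l=H_l^\circ f_l^*-g_l^\circ$ and

$$\bar Z=\Big\|R_\lambda\sum_lw_lH_l^\circ\Big\|_{HS}^2+\Big\|R_\lambda\sum_lw_l\xi_l\Big\|^2.$$

The summands are independent and centered, so Lemma 2 and (3) give $\mathrm E\bar Z\lesssim\lambda$.

**Transfer step.** Stationarity, tested at the reference point, gives

$$\sum_lw_l\langle M_l(f_l^*+a_l),a_l\rangle+\sum_lw_l\langle\xi_l+H_l^\circ a_l,a_l\rangle\le\lambda.\tag{4}$$

By Lemma 2, the first sum is at least

$$\frac\Delta A+\sum_lw_l\langle T_l(f_l^*-\beta^{(l)}),a_l\rangle-O\Big(\sum_lw_l\big\{\sqrt{q_l}\,(\|a_l\|_T+\|f_l^*-\beta^{(l)}\|_T)+q_l\big\}\Big).$$

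In Case I, all $a_l$ are equal, so the middle sum vanishes, and all $q_l$ are zero. In Case II, $\|f_l^*-\beta^{(l)}\|_T\lesssim h$. In Case III, $f_l^*=\beta^{(l)}$. Moreover, $q_l\le\lambda$ whenever $w_l>0$. By Young's inequality, the first sum in (4) is therefore at least

$$\frac{\Delta}{2A}-O(\lambda+\mathbf 1_{\rm II}h^2).$$

For the second sum, we split $a_l=b+z_l$ with $b$ common to all tasks. In Cases I and II, take $b=\bar a$, so that $z_l=0$. In Case III, fix $\nu>0$, let $P$ be the spectral projection of $T$ onto $[\nu,\infty)$, and take $b=(I-P)\bar a$. Then

$$z_l=Pa_l+(I-P)(a_l-\bar a).$$

The shared part $\hat f-f^*$ cancels in $a_l-\bar a$, so $\|a_l-\bar a\|\le4h$. It follows that

$$\|z_l\|_{T,\nu}^2\le2\|a_l\|_T^2+32\nu h^2.$$

In every case, $\|b\|_{T,\lambda}^2\lesssim\Delta+\lambda$. Since $H_l^\circ$ is self-adjoint,

$$\langle\xi_l+H_l^\circ a_l,a_l\rangle=\langle\xi_l+H_l^\circ b,b\rangle+\langle\xi_l+H_l^\circ(a_l+b),z_l\rangle.$$

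The weighted sum of the first terms is $O(\bar Z^{1/2}\|b\|_{T,\lambda})$. Each second term is $O(Z_l(\nu)^{1/2}\|z_l\|_{T,\nu})$. Substituting in (4) and using Young's inequality again,

$$\Delta\lesssim\lambda+\bar Z+\mathbf 1_{\rm II}h^2+\mathbf 1_{\rm III}\Big\{\nu h^2+\sum_lw_lZ_l(\nu)\Big\}.\tag{5}$$

**Debias step.** Let $f^\dagger=\beta^{(0)}+\bar a$. Then

$$\hat f-f^\dagger=\sum_lw_l(f_l^*-\beta^{(0)}-\hat d_l)$$

has norm at most $Bh$, so $f^\dagger$ is feasible. Put $z=\hat\beta_h-f^\dagger$. Then $\|z\|\le2Bh$ and $\hat\beta_h-\beta^{(0)}=z+\bar a$. In particular,

$$\mathcal E(\hat\beta_h)\lesssim\Delta+h^2.\tag{6}$$

Stationarity tested at $f^\dagger$, together with Lemma 2, also gives

$$\langle T(z+\bar a),z\rangle\lesssim\lambda+\sqrt{q_0}\,(\|z\|_T+\|\bar a\|_T)+q_0+Z_0(\mu)^{1/2}\|z\|_{T,\mu}.$$

Hence

$$\mathcal E(\hat\beta_h)\lesssim\Delta+\lambda+q_0+\mu h^2+Z_0(\mu).\tag{7}$$

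These inequalities hold for every realization of the data, so the two steps may use the same target sample.

**Combining the steps.** Use (6) if $\rho_0(h)=h^2$, and (7) otherwise. In (5), take $\nu=\mu$ under (b), where $V_l\le AV_0$, and $\nu=\lambda$ under (c). With (3), this yields

$$\mathcal E(\hat\beta_h)\lesssim\Omega(h)\rho(h),\qquad\Omega(h)=1+\frac{\bar Z}\lambda+\mathbf 1\{n_0h^2>1\}\{N_0(\mu)+U\},\tag{8}$$

where

$$U=\begin{cases}0&\text{under (a)},\\ \sum_lw_lN_l(\mu)&\text{under (b)},\\ \lambda^{-1}\sum_lw_lZ_l(\lambda)&\text{under (c)}.\end{cases}$$

Lemma 2 and (3) give $\mathrm E\,\Omega(h)\lesssim1$. ∎

### A.2 Proof of Theorem 2

Write $\|f\|_C^2=\int f\,Cf$. Given $\delta>0$ and $C$-orthonormal functions $\psi_1,\dots,\psi_J$ that are $C$-orthogonal to a function $\beta^*$, define

$$\theta_\omega=\sqrt{\delta/J}\sum_{j=1}^J\omega_j\psi_j,\qquad\beta_\omega=\beta^*+\theta_\omega,\qquad\omega\in\{-1,1\}^J.$$

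All $\beta_\omega$ have the same $C$-norm. We use Assouad's lemma [Tsybakov, 2009, Theorem 2.12] in the following form. If the Kullback–Leibler divergence between the data laws at any two neighboring vertices is at most one, then every estimator satisfies

$$\max_\omega\mathrm E_\omega\|\tilde\beta-\beta_\omega\|_C^2\gtrsim\delta.\tag{9}$$

Below, $c>0$ is a sufficiently small constant.

**Choice of directions.** For $\nu\in(0,1]$, let $J=\lceil\nu^{-p}\rceil$.

For (i), take $\beta^*=0$. The span of the first $2J$ eigenfunctions of $T$ contains a $J$-dimensional subspace that is $L^2$-orthogonal to the first $J$ eigenfunctions of $C$. On this subspace,

$$\|\theta\|^2\le\|\theta\|_C^2/s_{2J},\qquad\|C\theta\|_2^2\le\kappa_{J+1}\|\theta\|_C^2.$$

Let $(\psi_j)$ be a $C$-orthonormal basis of it.

For (ii), take $\beta^*=e_1/(2\|e_1\|)$ and $\psi_j=(J+j)^\alpha e_{J+j}$. Then $\|C\psi_j\|_\infty^2\le2J^{-2\alpha}=2J^{1-2r\gamma}$.

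In both parts, $\|\theta_\omega\|^2\lesssim\delta/\nu$. We always take $\delta\le c\nu$, so that $\|\beta_\omega\|\le1$. By Lemma 5, a task with covariance $C$ and slope $\beta_\omega$ contributes to the divergence between neighbors at most a constant times

$$\frac{n_l\delta}J\min\{1,m_lJ^{1-2r\gamma}\}\asymp\frac\delta{V_l(\nu)}.\tag{10}$$

**Masking a coarse grid.** This step is used only in (ii). Suppose task $l$ is gridded and $\delta\le cq_l$. The function $b(t)=1-\cos2\pi m_lt$ is nonnegative, integrates to one and vanishes on the grid. Since $\|\theta_\omega\|_\infty\lesssim\sqrt c$, we have $\int b\beta_\omega\gtrsim1$. Starting from a Gaussian curve $X$ with covariance $C$, give this task the curve

$$X_\omega=X-\frac{\int X\theta_\omega}{\int b\beta_\omega}\,b.$$

Then $X_\omega=X$ on the grid and $\int X_\omega\beta_\omega=\int X\beta^*$. The law of this task's data therefore does not depend on $\omega$.

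The new covariance differs from $C$ by rank at most two. For $f\in L^2$ we have $|\int bf|\lesssim m_l^\alpha\|f\|_C$. Thus, for small $c$,

$$\Big\{\mathrm E\Big(\int(X_\omega-X)f\Big)^2\Big\}^{1/2}\le O(\sqrt\delta\,m_l^\alpha)\|f\|_C\le\tfrac12\|f\|_C.$$

So the new covariance lies between $\frac14C$ and $\frac94C$. In particular, (9) still bounds the excess risk from below when the target is masked.

**Parts (i) and (ii).** We use three families.

1. Give every task the slope $\beta_\omega$, with $\nu=\lambda/2$ and $\delta=c\nu$. Mask the tasks with $q_l>\nu$. By (10), the divergence is $O(cF(\nu))$, and $F(\nu)<1$. So the risk is at least of order $\lambda$.

2. Give the target the slope $\beta_\omega$ and all sources the slope $\beta^*$, with $\nu=\min\{1,\mu\}$ and $\delta=c\nu h^2$. The contrasts have norm at most $h$, and only the target contributes to the divergence. Since $\nu/V_0(\nu)$ is increasing, (3) and (10) bound the divergence by $O(c)$. So the risk is at least of order $\min\{h^2,\mu h^2\}$.

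3. If the target is gridded, assign slopes as in the second family, with $\nu=1$ and $\delta=c\min\{h^2,q_0\}$, and mask the target. The divergence is zero. So the risk is at least of order $\min\{h^2,q_0\}$.

The largest of these bounds is of order $\rho(h)$.

**Part (iii).** Complete observation is at least as informative as sampling. Hence (i) supplies the terms that do not involve the $m_l$.

For the others, fix $g\in\mathcal H$ with $\|g\|_2=1$. For $\kappa\in(0,1]$, put

$$C'=(I-g\otimes g)\,C\,(I-g\otimes g)+\kappa\,g\otimes g\quad\text{on }L^2.$$

Then $C'g=\kappa g$, and $C'-C$ is uniformly bounded and has rank at most two. By interlacing, the decay $s_j\asymp j^{-2r}$ is preserved uniformly in $\kappa$.

Give a set of tasks, including the target, the common slope $\pm a\,g/\|g\|$, and give the other tasks the slope zero. Let $\mathcal M$ be the sum of $n_lm_l$ over this set. We may assume $\mathcal M<\infty$, since otherwise the term to be proved is zero. By Lemma 5, the divergence between the two signs is $O(\mathcal M\kappa^2a^2)$. Taking $\kappa=c\min\{1,(a^2\mathcal M)^{-1/2}\}$ and applying (9) with $J=1$ gives a risk at least of order

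$$\kappa a^2\asymp\min\{a^2,\ a\mathcal M^{-1/2}\}.$$

Use this once with all tasks and $a=1$, and once with the target alone and $a=h$. ∎

### A.3 Proof of Theorem 3

**Upper bound.** Case I of Section A.1 applies to the transfer step, which now involves only complete tasks. By (5), $\mathrm E\|\bar a\|_T^2\lesssim n_{\mathcal S}^{-2r/(2r+1)}$. As before, $f^\dagger=\beta^{(0)}+\bar a$ is feasible, $z=\hat\beta-f^\dagger$ has norm at most $2Bh$, and (6) holds.

Because the covariance is shared, for deterministic $f$ and $g$,

$$\langle\mathrm E\Psi(f),g\rangle=\mathrm E[x(f-\beta^{(0)})\,\bar u(g)].$$

By Lemma 1, this differs from $\langle T(f-\beta^{(0)}),g\rangle$ by

$$O\big(\sqrt{q_0}\,\|f-\beta^{(0)}\|_T\,\|g\|_2\big).$$

Unlike the bias in Lemma 2, this error vanishes at the true slope.

Let $Z'=\sup_{\|f\|\le2B}\|R_\mu\{\Psi(f)-\mathrm E\Psi(f)\}\|^2$. The fourth-moment condition and Lemma 1 give $\mathrm E\,\bar u(f)^2x(g)^2\lesssim\sigma_0^2(f)\|g\|_T^2$, with $\sigma_0$ defined in Section A.5. Summing over orthonormal bases as in Lemma 2, and using $n_{\mathcal S}\ge n_0$, we obtain $\mathrm EZ'\lesssim V_0(\mu)\lesssim\mu h^2$.

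The inequality $\langle\Psi(\hat\beta),z\rangle\le0$ now gives

$$\langle T(z+\bar a),z\rangle\lesssim\sqrt{q_0}\,\|z+\bar a\|_T\|z\|_2+Z'^{1/2}\|z\|_{T,\mu},$$

and therefore

$$\|z\|_T^2\lesssim\|\bar a\|_T^2+Z'+\mu h^2+q_0\|z\|_2^2.$$

Lemma 3 with $\nu=Dm_0^{-2r}$ gives

$$q_0\|z\|_2^2\lesssim D^{-\alpha/r}\big(\|z\|_T^2+Dm_0^{-2r}h^2\big).$$

For a large constant $D$, the term in $\|z\|_T^2$ can be absorbed on the left. Taking expectations and combining with (6) proves the bound.

**Lower bound.** Theorem 2(i) for complete data gives the term $n_{\mathcal S}^{-2r/(2r+1)}$. The second family of Section A.2 uses no masking and gives $\min\{h^2,\mu h^2\}$. Finally, assign slopes as in that family, with

$$J=1,\qquad\psi_1=(2m_0+1)^\alpha e_{2m_0+1},\qquad\delta=ch^2m_0^{-2r}.$$

Then $\|\theta_\omega\|\le h/2$. The function $C\psi_1$ is a multiple of $\sin2\pi m_0t$, which vanishes on the grid. By Lemma 5 the divergence is zero, and (9) gives the term $h^2m_0^{-2r}$. ∎

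### A.4 Proof of Theorem 4

Let $h^*$ be the smallest element of $\mathcal G$ that is at least $h$. Either $h^*\le2h$ or $(h^*)^2\le\lambda$. Since $\rho_0(h)$ is nondecreasing and $\rho_0(h)/h^2$ is nonincreasing, $\rho(h^*)\le4\rho(h)$.

The true slopes belong to $\Theta(h')$ for all $h'\ge h^*$. Let $\Omega$ be the maximum of $\Omega(h')$ over these $h'\in\mathcal G$. As $h'$ varies, there are at most two reference points, and hence at most two versions of $\bar Z$. Every value of $\mu$ that enters (8) lies in $[1/n_0,2]$. Lemma 4 therefore gives $\mathrm E\,\Omega\lesssim\ell$.

We have $Q(f)=\sum_lw_l\langle H_lf,f\rangle$. For $\|f\|\lesssim1$, Lemma 2 gives

$$\Big|Q(f)-\sum_lw_l\langle T_lf,f\rangle\Big|\lesssim\bar Z^{1/2}\|f\|_{T,\lambda}+\sqrt\lambda\,\|f\|_T+\lambda.$$

Consequently,

$$Q(f)\lesssim\|f\|_T^2+\Omega\lambda,\qquad\|f\|_T^2\lesssim\max\{Q(f),0\}+\Omega\lambda.\tag{11}$$

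By (8) and (11), there is a constant $A_1\ge1$ such that $Q(\hat\beta_{h^*}-\hat\beta_{h'})\le A_1\Omega\rho(h')$ for all $h'\in\mathcal G$ with $h'\ge h^*$.

On the event $A_1\Omega\le\vartheta$, the value $h^*$ thus passes the test of Algorithm 3. Hence $\hat h\le h^*$ and $Q(\hat\beta_{\hat h}-\hat\beta_{h^*})\le\vartheta\rho(h^*)$. Using (11), (8) and the triangle inequality, we get $\mathcal E(\hat\beta_{\hat h})\lesssim\vartheta\rho(h)$. By Markov's inequality, the complementary event has probability $O(\ell/\vartheta)$. ∎

### A.5 Lemmas

Put $\sigma_l^2(f)=\|f\|_T^2+\|f\|_2^2/m_l$, $\bar u=\mathrm E[u\mid X]$ and $\bar v=\mathrm E[v\mid X]$. Lemmas 1, 2 and 4 use Assumptions 1 and 2, and Assumption 3 for gridded tasks.

**Lemma 1.** *In task $l$, for every $f\in\mathcal H$,*

$$\mathrm E\{\bar u(f)-x(f)\}^2\lesssim q_l\|f\|_2^2,\qquad\big\|\mathrm E[u(f)^2\mid X]\big\|_{L^2(P)}\lesssim\sigma_l^2(f).$$

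*The same bounds hold for $v$.*

*Proof.* Since $C_l$ is continuous, point evaluations are mean-square limits of local averages. By Fatou's lemma, the fourth-moment condition extends to their linear combinations. In particular, $\mathrm EX(t)^4\le A^3$.

The complete case is immediate. Under random sampling, $\bar u=x$ and

$$\operatorname{Var}\{u(f)\mid X\}\le\frac3{m_l}\int\{X(t)^2+A\}f(t)^2\,dt.$$

Minkowski's inequality gives the claim.

On a grid, put $M=m_l/2$. Then $\bar u(f)$ is the integral of $X$ against the measure with mass $(\Pi f)(t_j)/M$ at each of $M$ equispaced points. Let $\mathcal Ff(k)$ denote the complex Fourier coefficients of $f$. For $|k|<M/2$ and $i\in\mathbb Z$, the coefficient of this measure at $k+iM$ is $\pm\mathcal Ff(k)$, with sign $+$ when $i=0$. Its other coefficients vanish.

The upper bound in Assumption 3 extends to the difference between this measure and $f\,dt$, by local averaging and dominated convergence, because $\alpha>1/2$. Hence

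$$\mathrm E\{\bar u(f)-x(f)\}^2\lesssim\sum_{|k|\ge M/2}\frac{|\mathcal Ff(k)|^2}{|k|^{2\alpha}}+\sum_{|k|<M/2}\sum_{i\ne0}\frac{|\mathcal Ff(k)|^2}{|k+iM|^{2\alpha}}\lesssim q_l\|f\|_2^2.$$

Equispaced quadrature with $M$ points is exact for $(\Pi f)^2$, so $\operatorname{Var}\{u(f)\mid X\}\le A\|f\|_2^2/M$. The second claim follows from the fourth-moment condition for $\bar u(f)$ and from $q_l\le1/m_l$. ∎

**Lemma 2.** *For all $\nu>0$, $\mathrm EZ_l(\nu)\lesssim V_l(\nu)$. If $\|f\|,\|z\|\lesssim1$, then*

$$|\langle M_l(f)-T_l(f-\beta^{(l)}),z\rangle|\lesssim\sqrt{q_l}\,(\|z\|_T+\|f-\beta^{(l)}\|_T)+q_l,$$

$$|\langle(\mathrm EH_l-T_l)f,f\rangle|\lesssim\sqrt{q_l}\,\|f\|_T+q_l.$$

*Proof.* Given $X$, the variables $u$, $v$ and $Y$ are independent. Put $\tilde u=(u,Y)$ and $\tilde v=(v,Y)$ in $\mathcal H\oplus\mathbb R$. Let $(\phi_j)$ be an orthonormal basis of $\mathcal H$, and let $(y_k)$ consist of the vectors $(\phi_j,0)$ and $(0,1)$.

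We have $\sum_j\sigma_l^2(\phi_j)=\operatorname{tr}T+\operatorname{tr}G/m_l\lesssim1$ and $\|\mathrm E[Y^2\mid X]\|_{L^2(P)}\lesssim1$. Lemma 1 and the Cauchy–Schwarz inequality then give numbers $\pi_k$ such that

$$\mathrm E\,u(f)^2\langle\tilde v,y_k\rangle^2\le\pi_k\sigma_l^2(f),\qquad\sum_k\pi_k\lesssim1.\tag{12}$$

The same holds with $u$ and $v$ exchanged. Now $Z_l(\nu)$ is the squared norm of the average of $n_l$ independent centered copies of

$$\chi=\tfrac12\{(R_\nu u)\otimes\tilde v+(R_\nu v)\otimes\tilde u\}.$$

By (12) and Assumption 2,

$$\mathrm E\|\chi\|^2\lesssim\sum_j\sigma_l^2(R_\nu\phi_j)=\sum_j\frac{s_j}{s_j+\nu}+\frac{\operatorname{tr}\{G(T+\nu I)^{-1}\}}{m_l}\lesssim n_lV_l(\nu).$$

This proves the first claim. Next,

$$2\langle M_l(f),z\rangle=\mathrm E\big[\bar u(z)\{\bar v(f)-x(\beta^{(l)})\}+\bar v(z)\{\bar u(f)-x(\beta^{(l)})\}\big].$$

Write $\bar u=x+(\bar u-x)$ and $\bar v=x+(\bar v-x)$, expand, and apply Lemma 1 with the Cauchy–Schwarz inequality. This proves the second claim. The third is the same computation with $\beta^{(l)}$ replaced by zero and $z=f$. ∎

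**Lemma 3.** *Under Assumption 3, $s_j\asymp j^{-2r}$, and for all $\nu>0$,*

$$\operatorname{tr}\{G(T+\nu I)^{-1}\}\le\sup_t\|R_\nu K(t,\cdot)\|^2\lesssim\nu^{-\gamma},\qquad\|f\|_2^2\lesssim\nu^{-\alpha/r}\|f\|_{T,\nu}^2.$$

*Proof.* The eigenvalue claim follows from the min–max principle. The trace equals $\int\|R_\nu K(t,\cdot)\|^2dt$. Since $\|f\|_{T,\nu}^2\asymp\sum_j(j^{-2\alpha}+\nu j^{2\tau})f_j^2$ and the $e_j$ are uniformly bounded,

$$\|R_\nu K(t,\cdot)\|^2=\sup_{f\ne0}\frac{f(t)^2}{\|f\|_{T,\nu}^2}\lesssim\sum_j\frac1{j^{-2\alpha}+\nu j^{2\tau}}\lesssim\nu^{-\gamma}.$$

For $\nu\le1$, the last step follows by splitting the sum at $\nu^{-p}$. For $\nu>1$, the sum is $O(1/\nu)$. The final claim follows from $j^{-2\alpha}+\nu j^{2\tau}\ge\nu^{\alpha/r}$. ∎

**Lemma 4.** *If $n_l\ge n_0/A$, then $\mathrm E\sup_{1/n_0\le\nu\le2}N_l(\nu)\lesssim\ell$, with $\ell$ as in Theorem 4.*

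*Proof.* The function $Z_l$ is nonincreasing, and $V_l(\nu/2)\le2V_l(\nu)$. So it suffices to consider $O(\log2n_0)$ dyadic values of $\nu$. Summing their expectations proves the general bound.

In the Gaussian cases, put $d=n_lV_l(\nu)$ and let $\Lambda$ be the covariance operator of $\chi$. We know that $\operatorname{tr}\Lambda\lesssim d$. Any unit tensor has the form $\sum_kf_k\otimes y_k$ with $\sum_k\|f_k\|^2=1$. By (12) and Minkowski's inequality, its inner product with $\chi$ has $L^2(P)$ norm at most $\sum_k\sqrt{\pi_k}\,\sigma_l(R_\nu f_k)$. Hence

$$\|\Lambda\|_{op}\lesssim\sup_{\|f\|=1}\sigma_l^2(R_\nu f)\lesssim\nu^pd.$$

The last step is immediate for complete curves. Otherwise it follows from Lemma 3 and $\gamma-p=\alpha/r$.

We next show that $\mathrm E\|R_\nu u\|^8\lesssim d^4$. For complete and gridded curves, $R_\nu u$ is Gaussian with second moment $O(d)$. Under random sampling, the same is true of $R_\nu x$. Given $X$, the remainder $R_\nu(u-x)$ is an average of at least $m_l/3$ centered copies of $W_1R_\nu K(t_1,\cdot)$. The Marcinkiewicz–Zygmund inequality in Hilbert space and Lemma 3 bound its eighth moment by $O((\nu^{-\gamma}/m_l)^4)$.

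The same bound holds for $v$, and $\tilde u$ and $\tilde v$ have bounded eighth moments. Thus $\mathrm E\|\chi\|^4\lesssim d^2$. Expanding the squared norm of an average gives

$$\operatorname{Var}Z_l(\nu)\le n_l^{-3}\,\mathrm E\|\chi-\mathrm E\chi\|^4+2n_l^{-2}\operatorname{tr}\Lambda^2.$$

Therefore $\operatorname{Var}N_l(\nu)\lesssim n_l^{-1}+\nu^p$, and these variances have a bounded sum over the dyadic values. Conclude with

$$\mathrm E\max_\nu N_l(\nu)\le\max_\nu\mathrm EN_l(\nu)+\Big\{\sum_\nu\operatorname{Var}N_l(\nu)\Big\}^{1/2}.\qquad∎$$

**Lemma 5.** *Let $X$ be Gaussian with continuous covariance $C$, and let the errors be standard normal. Suppose $\|\beta\|_C=\|\beta'\|_C\lesssim1$, and put $\theta=\beta-\beta'$. The divergence between the laws of one observation under $\beta$ and $\beta'$ is $O(\|\theta\|_C^2)$. For a sampled curve, it is also $O\big(\mathrm E\sum_j(C\theta)(t_j)^2\big)$.*

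*Proof.* Condition on the sampling times, if any. Let $\mathcal O$ be the recorded information about $X$, whose law does not depend on the slope. Define the quadratic form

$$\iota(f)=\mathrm E\{\mathrm E[x(f)\mid\mathcal O]\}^2\le\|f\|_C^2.$$

Given $\mathcal O$, the response is normal with mean $\mathrm E[x(\beta)\mid\mathcal O]$ and variance $1+\|\beta\|_C^2-\iota(\beta)\ge1$. For two normal laws with variances at least one, the divergence is at most half the sum of the squared differences of their means and of their variances. Averaging over $\mathcal O$, the divergence is at most

$$\tfrac12\iota(\theta)+\tfrac12\{\iota(\beta)-\iota(\beta')\}^2\le\tfrac12\iota(\theta)\{1+\iota(\beta+\beta')\}\lesssim\iota(\theta).$$

For a sampled curve, let $\mathbf c=((C\theta)(t_j))_j$ and $\mathbf C=(C(t_j,t_k))_{j,k}$. Then $\iota(\theta)=\mathbf c^\top(\mathbf C+I)^{-1}\mathbf c\le\mathbf c^\top\mathbf c$. Averaging over the times completes the proof. ∎
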